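# A sharp conditioning threshold for acceleration of linear-span line search methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling parameter of a memoryless BFGS method is often chosen to cluster the eigenvalues of the direction matrix. We determine how much clustering is compatible with optimal acceleration on smooth strongly convex functions with condition number $\kappa$. Consider any method whose steps lie in the span of the gradients at its iterates, satisfy the Armijo condition with a fixed constant, and come from matrices with condition number at most $K$. In high dimension, it needs $\Omega(\kappa^{5/8}K^{-1/4})$ iterations in the worst case to halve the optimality gap. Hence Nesterov's order $\sqrt\kappa$ requires $K=\Omega(\sqrt\kappa)$. Conversely, if the strong convexity constant is known, a method with $K=\sqrt\kappa$ attains this order, up to logarithms, under every Wolfe line search. The lower bound holds for the larger class of span methods with $f(x_k)-f(x_{k+1})\ge K^{-1/2}\|\nabla f(x_k)\|\|x_{k+1}-x_k\|$, up to a constant factor in this inequality. For that class and $K=\kappa^\beta$ with $1/10<\beta\le1/2$, we show that the optimal exponent of $\kappa$ is exactly $5/8-\beta/4$.

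*Keywords*: Unconstrained optimization, memoryless BFGS, eigenvalue clustering, acceleration, lower complexity bounds.

*AMS Subject Classification 2010*: 90C25, 90C53, 90C60.

## 1 Introduction and motivation

We consider the unconstrained minimization of a differentiable function $f:\mathbb R^n\to\mathbb R$ by a line search (LS) method

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\tag{1}$$

where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. The step length is commonly required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

with $0<\delta<\sigma<1$. Inequality (2) alone is the Armijo condition.

For large problems, a popular choice is the self-scaling memoryless BFGS matrix

$$H=\vartheta\Big(I-\frac{sy^T}{s^Ty}\Big)\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty},\tag{4}$$

built from $s=s_k=x_{k+1}-x_k$ and $y=g_{k+1}-g_k$. Much work concerns the scale $\vartheta$. The Oren–Spedicato value $\vartheta=s^Ty/\|y\|^2$ minimizes the condition number [18]. Andrei [3] clusters the eigenvalues by means of the trace, the determinant or a measure function. Jourak, Nezhadhosein and Rahpeymaii [10] develop these three rules for the augmented update of Aminifard et al. [2].

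All these rules treat a well-conditioned $H_k$ as desirable. Yet perfect clustering turns (1) into steepest descent. Suppose that $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Steepest descent with exact LS needs order $\kappa$ iterations to halve the optimality gap, while the optimal order is $\sqrt\kappa$ [15, 16]. The Oren–Spedicato matrix has condition number at most $\kappa$ on this class. So we ask how small the bound $K$ in $\operatorname{cond}(H_k)\le K$ can be, as a function of $\kappa$, if the optimal order is to remain possible.

The closest published results address other questions. De Klerk et al. [6] and Uschmajew and Vandereycken [19] give sharp rates under angle conditions. They consider the *worst* admissible directions, whereas we ask about the *best* ones. Das Gupta et al. [5] analyze two particular conjugate gradient methods. Ma and Chen [14] and Jeong and Hong [9] rule out the optimal order for gradient descent with predetermined steps. Kuruzov et al. [12] determine which memories allow exact subspace methods to accelerate. None of these works says how $K$ must grow with $\kappa$.

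We call a method a *span method* if

$$s_k\in\operatorname{span}\{g_0,\dots,g_k\}\qquad\text{for all }k.\tag{5}$$

This covers the memoryless methods of [2, 3, 10], the usual conjugate gradient methods, and BFGS and L-BFGS initialized with multiples of the identity. If $\operatorname{cond}(H_k)\le K$, then $-g_k^Td_k\ge K^{-1/2}\|g_k\|\|d_k\|$. Therefore (2) implies

$$f(x_k)-f(x_{k+1})\ge c\,\|g_k\|\|s_k\|\tag{6}$$

with $c=\delta/\sqrt K$. This is the primary descent condition of Absil et al. [1]. We prove three results.

1. Every span method satisfying (6) needs $\Omega(\kappa^{5/8}\sqrt c)$ iterations to halve the gap of one explicit function of $O(\kappa^{5/8})$ variables (Theorem 3). Under (2) with fixed $\delta$, this bound has order
$$\sqrt\kappa\,\big(\sqrt\kappa/K\big)^{1/4}.$$
It holds for any memory, any scaling rule and any effort spent on the LS.
2. With $K=\sqrt\kappa$ and known $\mu$, the order $\sqrt\kappa$ is attained up to logarithms under every Wolfe LS (Theorem 1). Thus $\sqrt\kappa$ is the threshold.
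3. In the class (5)–(6), the first bound has the correct exponent when $c=\kappa^{-\beta/2}$ and $1/10<\beta\le1/2$ (Theorem 2). The matching method knows $\mu$ and $L$ and uses exact one-dimensional searches. It satisfies (6), but need not satisfy (2) with a fixed $\delta$.

Section 2 describes the two methods, and Section 3 analyzes them. Section 4 constructs the worst-case function, and Section 5 concludes.

## 2 Two methods with controlled conditioning

Any descent direction can be generated by a matrix of the form (4), if the secant pair is replaced by an auxiliary pair.

**Lemma 1.** *Let $u^Tg>0$, and let $\phi$ be the angle between $u$ and $g$. The matrix (4) with $(s,y)=(u,g)$ and $\vartheta=u^Tg/\|g\|^2$ satisfies $Hg=u$ and*

$$\operatorname{cond}(H)=\frac{1+\sin\phi}{1-\sin\phi}\le\frac4{\cos^2\phi}.$$

*Proof.* If $\phi=0$, then $H=\vartheta I$. Otherwise, $H=\vartheta I$ on the orthogonal complement of $\operatorname{span}\{g,u\}$. In the orthonormal basis obtained from $g,u$, the restriction to this plane is

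$$\vartheta\begin{pmatrix}1&\tan\phi\\ \tan\phi&1+2\tan^2\phi\end{pmatrix}.$$

It maps $g$ to $u$, and its eigenvalues $\vartheta/(1\pm\sin\phi)$ enclose $\vartheta$. $\square$

### 2.1 A method for the Wolfe conditions

The first method maintains a quadratic lower model $Q(w)=\psi+\frac\mu2\|w-z\|^2\le f(w)$. Averaging such models is the idea behind estimate sequences [16], geometric descent [4] and quadratic averaging [7]. We add a test that keeps the direction matrix well conditioned. Write

$$Q_k(w)=f(x_k)+g_k^T(w-x_k)+\tfrac\mu2\|w-x_k\|^2,\qquad \Gamma=f(x_k)-\psi,$$

and consider the conditions

$$\|g_k\|^2\le\tfrac18K\mu\Gamma,\tag{7}$$

$$-g_k^T(z-x_k)\le\tfrac14\Gamma+\tfrac\mu2\|z-x_k\|^2.\tag{8}$$

**Algorithm 1.**

- **Input.** $x_0$, $\mu$, $K\ge4$, $\delta$ and $\sigma$. Set $Q=Q_0$ and $k=0$.
- **Step 1.** If $g_k=0$, stop.
- **Step 2.** While both (7) and (8) hold, replace $Q$ by $(1-4/K)Q+(4/K)Q_k$, and update $\psi$, $z$ and $\Gamma$.
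- **Step 3.** If (7) holds, set $d_k=z-x_k$. Otherwise, set $d_k=-g_k$.
- **Step 4.** Take any step satisfying (2)–(3), increase $k$ by one, and go to Step 1.

The matrix $H_k$ is that of Lemma 1 with $u=-d_k$ and $g=g_k$.

### 2.2 A method below the threshold

Here we scale $f$ so that $L=1$ and $\mu=1/\kappa$. The method uses two kinds of steps. A *gradient step* replaces $x$ by $x-\nabla f(x)$. A *search* $\mathcal S(x,u,\lambda,\bar\tau)$ replaces $x$ by $x+\tau u$, where $\tau$ minimizes $f(x+\tau u)+\lambda\tau$ on $[0,\bar\tau]$. Each nonzero step counts as one iteration.

The following procedure is a variant of acceleration with one-dimensional relaxation [17]. Its searches stop early enough to satisfy (6). Put $\omega_i=i/4$ and $A_q=\sum_{i\le q}\omega_i=q(q+1)/8$.

**Procedure $\mathcal A(q)$.** From the current point $y$, set $u_1=z_1=y$. For $i=1,\dots,q$, compute

$$\lambda_i=c\|\nabla f(u_i)\|\|z_i-u_i\|,\qquad w_i=\mathcal S(u_i,z_i-u_i,\lambda_i,1),$$

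$$p_i=\nabla f(w_i),\qquad u_{i+1}=w_i-p_i,\qquad z_{i+1}=z_i-\omega_ip_i.$$

Let $\Lambda_j(w)=\sum_{i\le j}\omega_i[f(w_i)+p_i^T(w-w_i)]$, and let $r$ maximize $\|z_{j+1}-y\|$ over $1\le j\le q$. Return

$$y^+=u_{q+1},\qquad \ell^+=\frac{\Lambda_r+\Lambda_q}{A_r+A_q}.$$

We call $f(y)-f(y^+)$ the *decrease* of the run.

The outer method maintains an affine function $\ell\le f$ with gradient $v$. At the current point $x$, it uses the potential

$$\Phi=f(x)-\ell(x)+\tfrac t2\|v\|^2.\tag{9}$$

Such potentials come from aggregate subgradient methods [11]. The nesting of an inner solver in an outer scheme resembles [13].

For $c\ge\kappa^{-1/4}$ and an integer $m\ge1$, let $b=\sqrt\kappa$, and let $P$ be the least positive integer with $P^{2m}\ge24\cdot216^mc\sqrt b$. Set

$$q_j=P^{m-j}\quad(0\le j\le m),\qquad q=q_0,\qquad A=A_q,\qquad t=288b^2/A.$$

**Algorithm 2.**

- **Input.** $x_0$, $\kappa$, $c$ and $m$. Let $\ell$ be the tangent plane of $f$ at $x_0$.
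- **Step 1.** If $\Phi=0$, stop. Set $\gamma=\sqrt{\Phi/t}$ and $G_j=216^j\sqrt b\,\gamma/A$ for $0\le j\le m$.
- **Step 2.** Run $\mathcal A(q)$. If its decrease exceeds $AG_0^2$, go to Step 1.
- **Step 3.** For $j=1,\dots,m$ in turn, repeat $\mathcal A(q_j)$ until a run has decrease at most $A_{q_j}G_j^2$. Call the final point $\bar x$.
- **Step 4.** Compute $y=\bar x-\tau v=\mathcal S(\bar x,-v,\gamma^2/2,b)$. Set $\theta=0$ if $f(\bar x)-f(y)\ge b\gamma^2/2$, and $\theta=1/(48b)$ otherwise. Set $\theta'=(1-\theta)\tau/t$.
- **Step 5.** Run $\mathcal A(q)$ from $y$. Replace $\ell$ by $(1-\theta-\theta')\ell+\theta\ell_y+\theta'\ell^+$, where $\ell_y$ is the tangent plane at $y$. Go to Step 1.

Steps 2 and 3 make the gradient small enough for the long move in Step 4 to satisfy (6). We call the work between two visits to Step 1 a *round*.

## 3 Convergence analysis

The following assumption is in force throughout.

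**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\kappa=L/\mu$.*

The constants need not be the best ones for $f$. Let $x^*$ be the minimizer, and write $\Delta(x)=f(x)-f(x^*)$. We use the standard inequalities [16, Section 2.1]

$$\tfrac\mu2\|x-x^*\|^2\le\Delta(x),\qquad \|\nabla f(x)\|^2\le2L\Delta(x),\tag{10}$$

$$f(w)\ge f(x)+\nabla f(x)^T(w-x)+\tfrac1{2L}\|\nabla f(w)-\nabla f(x)\|^2.\tag{11}$$

### 3.1 Analysis of Algorithm 1

**Theorem 1.** *Let Assumption 1 hold, and let $K\ge4$ and $0<\varepsilon\le1/2$. For every choice of Wolfe steps, Algorithm 1 is a span method with $\operatorname{cond}(H_k)\le K$. It reaches $\Delta(x_k)\le\varepsilon\Delta(x_0)$ within*

$$C\Big(K+\frac\kappa K\Big)\ln K\,\ln\frac\kappa\varepsilon$$

*iterations, where $C$ depends only on $\delta$ and $\sigma$.*

*Proof.* The center $z$ is a convex combination of points $x_i-g_i/\mu$, so (5) holds. Since $Q\le f$, we have $\Gamma\ge\Delta(x_k)$. Initially $\Gamma=\|g_0\|^2/(2\mu)\le\kappa\Delta(x_0)$.

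Averaging with weight $a=4/K$ changes $\Gamma$ to

$$(1-a)\Gamma+\frac{a^2}{2\mu}\|g_k\|^2-a(1-a)\Big(g_k^T(z-x_k)+\frac\mu2\|z-x_k\|^2\Big).$$

By (7) and (8), this is at most $(1-2/K)\Gamma$. Hence Step 2 terminates, and $\Gamma$ never increases.

Suppose that (7) fails in Step 3. Then $H_k=I$, and (3) gives $\alpha_k\ge(1-\sigma)/L$. By (2), the step reduces $\Gamma$ by at least $\delta(1-\sigma)K\Gamma/(8\kappa)$.

Suppose instead that (7) holds. Then (8) fails, and the arithmetic-geometric mean inequality gives

$$\sqrt{\mu\Gamma/2}\le-\frac{g_k^Td_k}{\|d_k\|}\le\|g_k\|\le\sqrt{K\mu\Gamma/8}.\tag{12}$$

Thus $\cos^2\phi\ge4/K$ in Lemma 1, and $\operatorname{cond}(H_k)\le K$. If also $\alpha_k\ge1$, then (2) and the failure of (8) show that $\Gamma$ falls by at least $\delta\Gamma/4$.

Finally, let $j$ be the least integer with $\sigma^j\le K^{-1/2}$. Consider $j+1$ consecutive iterations with no averaging, in all of which (7) holds and $\alpha_k<1$. They have the same unit direction. By (3), the quantity $-g_k^Td_k/\|d_k\|$ is multiplied by at most $\sigma$ at each step. Applying (12) to the first and last of these iterations shows that $\Gamma$ has fallen by a factor of at least $4$.

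Therefore any $j+1$ consecutive iterations multiply $\Gamma$ by at most

$$1-\min\Big\{\frac2K,\ \frac{\delta(1-\sigma)K}{8\kappa},\ \frac\delta4\Big\},$$

and the bound follows. $\square$

### 3.2 Analysis of Algorithm 2

We again take $L=1$. Suppose that

$$\kappa^{-1/4}\le c\le\kappa^{-1/20}/C_m,\tag{13}$$

where $C_m$ is large and depends only on $m$. The definition of $P$ gives $P\ge2$. It also shows that $q^2$ and $A$ have order $c\sqrt b$, with factors depending only on $m$. Thus $c^2q$ has order $c^{5/2}\kappa^{1/8}$, and we can choose $C_m$ so that

$$c\sqrt q\le\frac1{112},\qquad 3\cdot216^m\le3\cdot216^mc\sqrt b\le A\le\frac{\sqrt b}{40}.\tag{14}$$

A gradient step from $x$ decreases $f$ by at least $\|\nabla f(x)\|^2/2$, so it satisfies (6). By (11), applied in both orders, it does not increase the gradient norm.

A search decreases $f$ by at least $\lambda\tau$, so it satisfies (6) whenever $\lambda\ge c\|\nabla f(x)\|\|u\|$. Moreover,

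$$-\nabla f(x+\tau u)^Tu\le\lambda\ \text{ if }\tau<\bar\tau,\qquad -\nabla f(x+\tau u)^Tu\ge\lambda\ \text{ if }\tau>0.\tag{15}$$

In particular, $\mathcal A(q)$ takes at most $2q$ steps, all satisfying (6).

**Lemma 2.** *Let $c\sqrt q\le1/112$. For a run of $\mathcal A(q)$, put $v^+=\nabla\ell^+$ and $B=\ell^+(y)-f(y^+)$. Then $\ell^+\le f$, $0\le B\le f(y)-f(y^+)$, and*

$$\|v^+\|\le6\sqrt{B/A_q},\qquad \|y^+-y\|\le18\sqrt{A_qB},\qquad f(y^+)-\ell^+(y^+)\le108B.$$

*Proof.* The function $\ell^+$ is a convex combination of tangent planes. Hence $\ell^+\le f$ and $B\le f(y)-f(y^+)$. Put

$$S_j=\sum_{i\le j}\omega_i^2\|p_i\|^2,\qquad S=S_q,\qquad R=\|z_{r+1}-y\|,\qquad E=\sum_{i\le q}\omega_i\lambda_i.$$

We have $f(w_i)-f(y^+)\ge\frac12\sum_{l\ge i}\|p_l\|^2$ and $A_l\ge2\omega_l^2$. Therefore

$$\sum_{i\le j}\omega_i\big(f(w_i)-f(y^+)\big)\ge S_j.$$

Since $y-z_i=\sum_{l<i}\omega_lp_l$, we also have

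$$\sum_{i\le j}\omega_ip_i^T(y-z_i)=\tfrac12\big(\|y-z_{j+1}\|^2-S_j\big).$$

By (15), $p_i^T(z_i-w_i)\ge-\lambda_i$. Adding these relations gives

$$\Lambda_j(y)-A_jf(y^+)\ge\tfrac12\|y-z_{j+1}\|^2+\tfrac12S_j-E.\tag{16}$$

Each $w_i$ lies between $u_i$ and $z_i$, and $\sum_i\omega_i^{-2}<36$. Induction and the Cauchy–Schwarz inequality yield

$$\|u_i-y\|\le R+\sum_l\|p_l\|\le R+6\sqrt S.\tag{17}$$

We have $\lambda_1=0$, and $\omega_i\|\nabla f(u_i)\|\le2\omega_{i-1}\|p_{i-1}\|$ for $i\ge2$. Consequently,

$$E\le2c\sqrt{qS}\,(2R+6\sqrt S)\le c\sqrt q\,(2R^2+14S)\le\tfrac18(R^2+S).$$

Adding (16) for $j=r$ and $j=q$ now gives $(A_r+A_q)B\ge(R^2+S)/4$. Thus $B\ge0$ and $R^2+S\le8A_qB$.

The first estimate follows from $\|v^+\|\le2R/A_q$. The second follows from (17), since $(R+6\sqrt S)^2\le37(R^2+S)$. The third follows from $f(y^+)-\ell^+(y^+)=-B-(v^+)^T(y^+-y)$. $\square$

Within a round, $\Phi=t\gamma^2$ denotes the initial value of the potential. By (9), $\|v\|\le\sqrt2\,\gamma$.

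**Lemma 3.** *If a round ends in Step 2, the potential falls by at least $\Phi/(1152b)$. Otherwise, Step 3 takes at most $4mPq$ steps, $\|\nabla f(\bar x)\|\le G_m$, and the potential at $\bar x$ satisfies $\bar\Phi\le\Phi+648A\gamma^2$.*

*Proof.* Regard Step 2 as level $j=0$. Call a run at level $j$ *large* if its decrease $D$ exceeds $A_{q_j}G_j^2$. By Lemma 2, a run at level $j$ changes $f-\ell$ by at most

$$-D+18\sqrt2\,\gamma\sqrt{A_{q_j}D}\le-D/2+324A_{q_j}\gamma^2.$$

By (14), $G_j\ge40\gamma$. So this change is at most $-D/4$ for a large run. Since $AG_0^2=\Phi/(288b)$, the first claim follows. At most one run at each level is not large, and $\sum_jA_{q_j}\le2A$. This gives the bound on $\bar\Phi$.

Now let $j\ge1$. The last run at level $j-1$ supplies an affine minorant $\ell^+$ with gradient norm at most $6G_{j-1}$. When level $j$ begins,

$$f-\ell^+\le108A_{q_{j-1}}G_{j-1}^2$$

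at the current point. A large run at level $j$ moves by at most $18D/G_j$. It therefore reduces the nonnegative quantity $f-\ell^+$ by at least

$$D-108D\,G_{j-1}/G_j=D/2>A_{q_j}G_j^2/2.$$

Since $A_{q_{j-1}}\le P^2A_{q_j}$, there are at most $P^2$ large runs. Thus level $j$ takes at most $2q_j(P^2+1)\le4Pq$ steps.

The last run at level $m$ is one gradient step with decrease at most $G_m^2/4$. The gradient norm before this step, and hence after it, is at most $G_m$. $\square$

By Lemma 3 and (14), $c\|\nabla f(\bar x)\|\|v\|\le\sqrt2\gamma^2/3\le\gamma^2/2$. So the search in Step 4 satisfies (6). Also $\theta'\le A/(288b)$, so Step 5 forms a convex combination and preserves $\ell\le f$.

**Lemma 4.** *Let $\Phi_+$ be the potential after Step 5. If $\theta=0$, then $\Phi_+\le(1+\frac1{400b})\Phi$. Otherwise, $\Phi_+\le(1-\frac1{400b})\Phi$.*

*Proof.* Put $g=\nabla f(y)$. If $\theta>0$, then $\tau<b$, and (15) gives $g^Tv\le\gamma^2/2$ and $\tau g^Tv\ge0$. By (11),

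$$\|g-\nabla f(\bar x)\|^2\le2\big(f(\bar x)-f(y)\big)\le b\gamma^2.$$

Since $G_m\le\sqrt b\,\gamma$, we obtain

$$g^Tv\le\gamma^2/2,\qquad \|g\|\le2\sqrt b\,\gamma,\qquad \|g-v\|^2\le12b\gamma^2\qquad\text{if }\theta>0.\tag{18}$$

Let $y^+$, $v^+$ and $B$ refer to the run in Step 5. Put $\xi=y^+-y$ and $\bar e=f(\bar x)-\ell(\bar x)$. From $f(\bar x)\ge\ell^+(\bar x)=f(y^+)+B+\tau v^Tv^+$, we get

$$0\le f(y^+)-\ell(y^+)\le\bar e-B-\tau v^T(v^+-v)+\|v\|\|\xi\|.$$

Also $f(y^+)-\ell_y(y^+)\le\|g\|\|\xi\|$. By Lemma 2, the new value of $f-\ell$ is therefore at most

$$(1-\theta)\big(\bar e-B-\tau v^T(v^+-v)\big)+(\|v\|+\theta\|g\|)\|\xi\|+108\theta'B.$$

The new gradient of $\ell$ is $v+\theta(g-v)+\theta'(v^+-v)$. So the new value of $\frac t2\|v\|^2$ is at most

$$(1-\theta)\tfrac t2\|v\|^2+t\theta g^Tv+t\theta'v^T(v^+-v)+t\theta^2\|g-v\|^2+t\theta'^2\|v^+-v\|^2.$$

The terms containing $v^T(v^+-v)$ cancel, because $t\theta'=(1-\theta)\tau$. By Lemma 2, (14) and (18),

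$$(\|v\|+\theta\|g\|)\|\xi\|\le27\gamma\sqrt{AB}\le B/2+365A\gamma^2,$$

$$108\theta'B\le B/8,\qquad t\theta'^2\|v^+-v\|^2\le B/4+A\gamma^2.$$

Since $\theta\le1/8$, the terms in $B$ have a nonpositive sum. Lemma 3 and (18) now give

$$\Phi_+\le\big(1-\theta/2+12b\theta^2\big)\Phi+1014A\gamma^2.$$

By (14), $1014A\gamma^2\le4A^2\Phi/b^2\le\Phi/(400b)$. The factor in parentheses is $1$ for $\theta=0$ and $1-1/(192b)$ for $\theta=1/(48b)$. Both claims follow. $\square$

**Theorem 2.** *For each integer $m\ge1$ there are constants $C_m$ and $C_m'$ with the following property. Under Assumption 1 and (13), Algorithm 2 satisfies (5) and (6). For $0<\varepsilon\le1/2$, it reaches $\Delta(x_k)\le\varepsilon\Delta(x_0)$ within*

$$C_m'\,\kappa^{\frac58+\frac1{10m}}\sqrt c\,\ln\frac\kappa\varepsilon$$

*iterations.*

*Proof.* Every direction is a linear combination of gradients at iterates, and (6) was checked above. At the start of a round, put $e=f(x)-\ell(x)$. From $\ell(x^*)\le f(x^*)$ and (10),

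$$\Delta\le e+\|v\|\sqrt{2\kappa\Delta}.$$

Since $t\le\kappa$ by (14), this gives

$$\Delta\le2e+2\kappa\|v\|^2\le4\kappa\gamma^2.\tag{19}$$

A round with $\theta=0$ therefore reduces $\Delta$ by at least $b\gamma^2/2\ge\Delta/(8b)$. No round increases $\Delta$. By Lemmas 3 and 4, every round multiplies $\Delta\gamma^2$ by at most $1-1/(1200b)$.

Initially $\gamma^2=\|g_0\|^2/2\le\Delta(x_0)$. After $j$ rounds, (19) yields

$$\Delta^2\le4\kappa\,\Delta(x_0)^2\exp\big(-j/(1200b)\big).$$

Thus $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ rounds suffice, and each takes at most $4q+4mPq+1$ steps. Up to factors depending on $m$, we have $q\le\kappa^{1/8}\sqrt c$ and $P\le(c\kappa^{1/4})^{1/(2m)}\le\kappa^{1/(10m)}$. $\square$

## 4 A worst-case test function

### 4.1 Construction

We start from the staggered maximum of Nemirovski and Yudin [15], smoothed by infimal convolution as in [8]. It has order $\sqrt\kappa$ coordinates, which we call *gates*, and they are revealed one at a time.

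The new ingredient is a weakly coupled *chain* of $T$ coordinates attached to each gate. An unfinished chain keeps the gradient large, and (6) then forces short steps. A method must therefore finish many chains, one after another, in order to travel far enough.

Let $M\ge3$ and $T\ge2$ be integers, and put

$$J=4M,\qquad \eta=T^{-2},\qquad \mu=\frac1{40J^2}.$$

The variables are the gates $z_0,\dots,z_J$ and the chain coordinates $z_{j,i}$, where $1\le j\le J$ and $1\le i\le T$. Define

$$h_j(z)=\max_{1\le i\le T}\Big(\sqrt T\,z_{j,i}-\frac{2i}T\Big)-4j,$$

$$F_0(z)=z_0,\qquad F_j=\max\big\{F_{j-1},\ (1-\eta)F_{j-1}+\eta h_j,\ z_j-4j\big\}.\tag{20}$$

With $F=F_J$, set

$$\varphi(x)=\min_z\Big(F(z)+\tfrac12\|x-z\|^2\Big),\qquad f(x)=\varphi(x)+\tfrac\mu2\|x\|^2.\tag{21}$$

The Moreau envelope $\varphi$ is convex and has a $1$-Lipschitz gradient. So $f$ satisfies Assumption 1 for every $\kappa\ge1+40J^2$.

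Expanding (20) writes $F$ as a maximum of affine pieces. Each piece is a convex combination of one function $z_j-4j$, with some weight $a$, and at most one affine piece of each $h_l$, with weight at most $\eta$. Its gradient is nonnegative and has squared norm at most $a^2+T\eta(1-a)\le1$. Its chain entries are at most $T^{-3/2}$.

Let $x_0=0$, and let $(x_k)$ satisfy (5). Denote the minimizer in (21) at $x_k$ by $z^k$, and put $\varphi_k=\varphi(x_k)$. Then

$$p_k:=\nabla\varphi(x_k)=x_k-z^k$$

is a convex combination of gradients of pieces active at $z^k$. In particular,

$$\|p_k\|\le1,\qquad F(z^k)\le\varphi_k\le F(z^k)+\tfrac12.\tag{22}$$

Call a coordinate *known* at iteration $k$ if it is nonzero in one of $p_0,\dots,p_{k-1}$. Since $g_i=p_i+\mu x_i$, induction shows that $x_k$ vanishes on unknown coordinates. Hence an unknown gate of $z^k$ lies in $[-1,0]$, and an unknown chain coordinate lies in $[-T^{-3/2},0]$. Let $r_k$ be the largest index of a known gate, with $r_0=-1$.

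**Lemma 5.** *Let $r=r_k<J$.*

*(i) We have $F(z^k)\ge-4r-5$, and $F=F_{r+1}$ near $z^k$. Thus $p_k$ vanishes on all gates and chains with index at least $r+2$. If $r_{k+1}=r+1$, then $F(z^k)\le-4(r+1)$.*

*(ii) The largest known index within any chain grows by at most one at iteration $k$. If this index is less than $T$ for chain $j$, then $h_j(z^k)\ge-4j-3$.*

*Proof.* For (i), induction on $k$ shows that the chains with index at least $r+2$ are entirely unknown. Gate $r+1$ is also unknown, so $F_{r+1}(z^k)\ge-4r-5$. For $j\ge r+2$, both $h_j(z^k)$ and $z_j^k-4j$ are at most $-4r-8$. Hence $F_j=F_{j-1}$ near $z^k$ for all these $j$.

If gate $r+1$ occurs in $p_k$, then $z_{r+1}-4(r+1)$ is active, since no other piece of $F_{r+1}$ contains that gate. This gives the upper bound on $F(z^k)$.

For (ii), let $l<T$ be the largest known index in chain $j$, with $l=0$ if there is none. Piece $l+1$ of $h_j$ has value at least

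$$-4j-(2l+3)/T\ge-4j-3.$$

Every later piece has value at most $-4j-(2l+4)/T$ and is therefore inactive. $\square$

**Lemma 6.** *Let $2\le r=r_k<J$ and $\varphi_k\le-4r+\frac12$. If the last coordinate of chain $r-1$ is unknown, then $\|p_k\|\ge\eta/4$.*

*Proof.* By Lemma 5(ii),

$$h_{r-1}(z^k)\ge-4r+1>F(z^k)\ge F_{r-2}(z^k).$$

So the first entry of the maximum defining $F_{r-1}$ is inactive.

Expand an active piece of $F_{r+1}$ through the levels $r+1$, $r$ and $r-1$ of (20). Either it contains one of these three gates with weight at least $(1-\eta)^2$, or it contains a piece of $h_{r-1}$ with weight at least $\eta(1-\eta)^2$. Both weights are at least $\eta/2$.

Let $w$ have entries $1$ on the three gates, $T^{-1/2}$ on chain $r-1$, and $0$ elsewhere. All pieces have nonnegative gradients, so $w^Tp_k\ge\eta/2$. The claim follows from $\|w\|=2$. $\square$

### 4.2 The lower bound and the threshold

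**Theorem 3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. For all $\kappa\ge1$ and $0<c\le1$, there is a function of $O(\kappa^{5/8})$ variables satisfying Assumption 1 such that, for every sequence with $x_0=0$ that satisfies (5) and (6),*

$$\Delta(x_N)\le\tfrac12\Delta(x_0)\quad\Longrightarrow\quad N\ge c_0\max\big\{\sqrt\kappa,\ \kappa^{5/8}\sqrt c\big\}.$$

*Proof.* For bounded $\kappa$ it is enough that $N\ge1$, so we assume that $\kappa$ is large. Take the largest $M$ with $1+40J^2\le\kappa$. Use (21) with

$$T=\max\{2,T_0\},\qquad T_0=\Big\lfloor\big(10^{-5}c\sqrt J\big)^{1/2}\Big\rfloor.$$

*The first $M$ gates must be passed.* Let $w$ have all gates equal to $-5J$ and all chain coordinates equal to $-5J/\sqrt T$. Then $F(w)\le-5J$ and $\|w\|^2\le75J^3$, so $f(x^*)\le-4J$. Since $f(0)\le F(0)=0$, halving the gap requires $f(x_N)\le-2J$.

On the other hand, Lemma 5 gives $f(x_k)\ge-J-1$ while $r_k<M$. Hence there are iterations

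$$0=k_0<k_1<\dots<k_M<N$$

with $r_{k_j}=j-1$ and $r_{k_j+1}=j$. In particular, $N>M$. This proves the theorem if $T_0<2$, since $c\kappa^{1/4}$ is then bounded. From now on, $T=T_0$.

By Lemma 5 and (22),

$$-4j-1\le\varphi_{k_j}\le-4j+\tfrac12.\tag{23}$$

*The quadratic term must grow.* Put $\nu_k=\frac\mu2\|x_k\|^2$. For $k=k_M$ we have $F(z^k)\le-4M$, so $z_j^k\le-4(M-j)$ for $j\le M$. Therefore $\|x_{k_M}\|\ge4(M^3/3)^{1/2}-1\ge2M^{3/2}$, and

$$\nu_{k_M}\ge M/320.\tag{24}$$

For $k\le k_M$, monotonicity of $f(x_k)$ gives $\nu_k\le-\varphi_k\le2J$. Hence $\mu\|x_k\|\le1/(3\sqrt J)$. Monotonicity also gives

$$\nu_{k+1}-\nu_k\le\varphi_k-\varphi_{k+1}.\tag{25}$$

*Large gradients allow little growth.* Call $k<k_M$ *steep* if $\|p_k\|\ge\eta/4$. The choice of $T$ then gives $\|g_k\|\ge\eta/8$. By (6),

$$|\nu_{k+1}-\nu_k|\le\frac{\|s_k\|}{3\sqrt J}\le\frac{8T^2}{3c\sqrt J}\big(f(x_k)-f(x_{k+1})\big)\le3\cdot10^{-5}\big(f(x_k)-f(x_{k+1})\big).$$

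Since $f(x_k)=\varphi_k+\nu_k$, a steep iteration satisfies

$$\varphi_{k+1}\le\varphi_k,\qquad \nu_{k+1}-\nu_k\le10^{-4}(\varphi_k-\varphi_{k+1}).\tag{26}$$

For $0\le j<M$, let $I_j=\{k_j,\dots,k_{j+1}-1\}$. By (23), $\varphi$ falls by at most $6$ over $I_j$. By (25), $\nu$ grows by at most $6$ over $I_j$. If all iterations in $I_j$ are steep, (26) improves this bound to $6\cdot10^{-4}$. Comparing with (24), at least $M/2400$ of these intervals contain an iteration that is not steep.

*Each such interval costs a chain.* Let $I_j$ be such an interval with $j\ge3$, and let $k$ be its first iteration that is not steep. Then $r_k\in\{j-1,j\}$. By (23) and (26),

$$\varphi_k\le-4j+\tfrac12\le-4r_k+\tfrac12.$$

By Lemma 6, the last coordinate of chain $r_k-1$ is known at iteration $k$. This chain has index at least $j-2$. By Lemma 5(i), it does not occur in $p_0,\dots,p_{k_{j-3}}$. Lemma 5(ii) therefore gives

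$$k_{j+1}-k_{j-3}\ge T.$$

Summing these inequalities counts each interval at most four times. Hence

$$N>k_M\ge\frac T4\Big(\frac M{2400}-3\Big).$$

Here $M$ has order $\sqrt\kappa$, and $T$ has order $\kappa^{1/8}\sqrt c$. Together with $N>M$, this proves the theorem. $\square$

The function does not depend on the method. The coefficients in (5) may be random, or chosen with full knowledge of $f$. Information from rejected LS trial points may be used to choose them, but not to enlarge the span.

**Corollary 1.** *Fix $0<\delta<\sigma<1$. Consider worst-case guarantees under Assumption 1 that hold in all dimensions.*

*(a) If a span method with Armijo steps and $\operatorname{cond}(H_k)\le K$ halves the gap within $C\sqrt\kappa$ iterations, then $K\ge c_0^4\delta^2C^{-4}\sqrt\kappa$.*

*(b) Let $K=\kappa^\beta$ with fixed $\beta\ge0$, and let $\mu$ and $L$ be known. A span method with Wolfe steps and $\operatorname{cond}(H_k)\le K$ can halve the gap within $\kappa^{1/2+o(1)}$ iterations if and only if $\beta\ge1/2$.*

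*(c) Let $c=\kappa^{-\beta/2}$ with fixed $\beta>1/10$. Among methods satisfying (5) and (6), with known $\mu$ and $L$ and with exact one-dimensional searches allowed, the optimal number of iterations for halving the gap is*

$$\kappa^{\max\{1/2,\ 5/8-\beta/4\}+o(1)}.$$

*Proof.* Part (a) and the necessity in (b) follow from Theorem 3 with $c=\delta/\sqrt K$. The sufficiency in (b) follows from Theorem 1 with $K=\sqrt\kappa$.

The lower bound in (c) is Theorem 3. For the upper bound, apply Theorem 2 with $\max\{c,\kappa^{-1/4}\}$ in place of $c$. Condition (13) holds for each fixed $m$ and all large $\kappa$, and $m$ is arbitrary. $\square$

In particular, let $K\le\sqrt\kappa$ and run any of the three methods of [10] on the function of Theorem 3 with $c=\delta/\sqrt K$. Either the method produces a matrix with condition number above $K$ before halving the gap, or it takes at least $c_0\sqrt{\delta\kappa}\,(\sqrt\kappa/K)^{1/4}$ iterations to do so. The same alternative holds for every other scaling rule that keeps $H_k$ positive definite.

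## 5 Conclusion

For span methods with Armijo steps in high dimension, optimal acceleration requires direction matrices whose condition number reaches order $\sqrt\kappa$. With known $\mu$, that order suffices under any Wolfe line search, up to logarithms in the iteration count. Clustering the eigenvalues more tightly by a factor $\rho$ costs at least a factor of order $\rho^{1/4}$ over the optimal $\sqrt\kappa$ iterations. Under the descent condition (6), the exponent $1/4$ is exact for $K=\kappa^\beta$ with $1/10<\beta\le1/2$.

We have not shown that this exponent is attained below the threshold with a fixed Armijo constant, and we make no sharpness claim for $\beta\le1/10$. The lower bound concerns a constant reduction of the gap, not the asymptotic linear rate. The two algorithms serve to establish the complexity bounds and have not been tested numerically.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005) 531–547.

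[2] Z. Aminifard, S. Babaie-Kafaki, S. Ghafoori, *An augmented memoryless BFGS method based on a modified secant equation with application to compressed sensing*, Appl. Numer. Math. **167** (2021) 187–201.

[3] N. Andrei, *New conjugate gradient algorithms based on self-scaling memoryless Broyden–Fletcher–Goldfarb–Shanno method*, Calcolo **57** (2020).

[4] S. Bubeck, Y.T. Lee, M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187 (2015).

[5] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530 (2023).

[6] E. de Klerk, F. Glineur, A.B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett. **11** (2017) 1185–1199.

[7] D. Drusvyatskiy, M. Fazel, S. Roy, *An optimal first order method based on optimal quadratic averaging*, SIAM J. Optim. **28** (2018) 251–271.

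[8] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015) 1–14.

[9] Y. Jeong, Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100 (2026).

[10] M. Jourak, S. Nezhadhosein, F. Rahpeymaii, *A new version of augmented self-scaling BFGS method*, J. Math. Model. **11** (2023) 323–342.

[11] K.C. Kiwiel, *An aggregate subgradient method for nonsmooth convex minimization*, Math. Program. **27** (1983) 320–341.

[12] I. Kuruzov, I. Dorofeev, A. Gasnikov, *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727 (2026).

[13] H. Lin, J. Mairal, Z. Harchaoui, *A universal catalyst for first-order optimization*, Adv. Neural Inf. Process. Syst. **28** (2015).

[14] J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418 (2026).

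[15] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[17] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, *Primal–dual accelerated gradient methods with small-dimensional relaxation oracle*, Optim. Methods Softw. **36** (2021) 773–810.

[18] S.S. Oren, E. Spedicato, *Optimal conditioning of self-scaling variable metric algorithms*, Math. Program. **10** (1976) 70–90.

[19] A. Uschmajew, B. Vandereycken, *A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions*, arXiv:2106.08020 (2021).
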